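# Harmonic Measure and Optimal Rates in the Regression Discontinuity Model with Power Singularities

Claude

*Autonomous unpublished manuscript*

## Abstract

The best rate for estimating a regression discontinuity is usually expressed through Hölder smoothness. We study regression functions whose roughness at the cutoff comes from fractional powers. On each side, the function is a mixture of powers $|x|^\lambda$ plus a remainder of order $|x|^S$. The exponents lie in a closed set $\Lambda\subset(0,\infty)$, and the mixing measure has bounded total variation. The design density is bounded below near the cutoff and the errors have bounded conditional variance. Lower bounds are for normal errors and a bounded design density.

We show that the minimax rate is $n^{-(1-\theta)/2+o(1)}$, where $\theta$ is the probability that planar Brownian motion from the origin meets $\Lambda$ or the line $\operatorname{Re}\lambda=S$ before the line $\operatorname{Re}\lambda=-1/2$. Finite $\Lambda$ gives the Hölder exponent $S/(2S+1)$. With $\Lambda=[s,\infty)$ and no remainder, the rate is exactly $n^{-\arccos(1/(2s+1))/\pi}$, which is polynomially faster than $n^{-s/(2s+1)}$. When $\Lambda$ and $S$ are unknown, one estimator attains the rate with $2\theta$ in place of $\theta$, and the factor 2 cannot be lowered. Along a prescribed nested family there is no loss in the exponent. Finally, if $S$, a lower bound on the exponents and a bound on the number of sign changes of the mixing measures are known, there is an honest confidence interval whose length has the optimal exponent for every $\Lambda$ at once.

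**Keywords:** Adaptive estimator, harmonic measure, honest confidence interval, Laguerre series, minimax rate, power singularity

**JEL Classification Numbers:** C13, C14

## 1 Introduction

We observe an iid sample $\{x_i,y_i\}_{i=1}^n$ from the regression discontinuity model

$$y=m(x)+\alpha d+\varepsilon,\qquad d=1\{x\ge 0\},\qquad \mathbb E(\varepsilon\mid x)=0,\tag{1}$$

where $m$ is continuous at the cutoff $0$. The parameter of interest is the treatment effect $\alpha$.

Following Hahn, Todd and Van der Klaauw (2001) and Porter (2003), $\alpha$ is usually estimated by local polynomials. If $m$ has Hölder smoothness $s$ on each side, the optimal rate is Stone's (1980) $n^{-s/(2s+1)}$. Sun (2005) uses Lepski's (1990) method to attain this rate up to a logarithmic factor when $s$ is unknown. Later work has refined the constants and developed inference under smoothness bounds; see Armstrong and Kolesár (2018, 2020), Gao (2018) and Imbens and Wager (2019).

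Sun also assigns a smoothness index to an individual regression function, and argues heuristically that this index limits the attainable rate. His examples of finite smoothness are all obtained by adding a fractional power $\pm\kappa|x|^{s_0}$ to an analytic function. These examples differ from the functions behind Stone's lower bound, which are bumps confined to a shrinking neighborhood of the cutoff. A power is rough at the cutoff, but it is visible at every scale. This raises the question of what a singularity at the cutoff costs when it is made of powers.

To answer it, we suppose that on each side of the cutoff

$$m(\pm x)=m(0)+\int_\Lambda x^\lambda\,d\mu_\pm(\lambda)+e_\pm(x),\qquad |e_\pm(x)|\le Kx^S,\qquad 0\le x\le1,\tag{2}$$

where the signed measures $\mu_\pm$ have total variation at most $K$. A Hölder function satisfies (2) with $\Lambda$ a finite set of integers. Sun's examples satisfy it with no remainder. A continuum of exponents arises when units have isoelastic responses $\beta|x|^\lambda$, with $(\beta,\lambda)$ heterogeneous and independent of $x$.

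We obtain three results. The upper bounds need only a design density bounded below on $[-1,1]$ and a bounded conditional variance. The lower bounds are for normal errors and a bounded density.

First, we find the minimax exponent for every $(\Lambda,S)$. It is $(1-\theta)/2$, where $\theta$ is a harmonic measure in the complex plane of exponents. For finite $\Lambda$, computing $\theta$ is the gambler's ruin problem, and the answer is Stone's exponent. For $\Lambda=[s,\infty)$ with no remainder, the rate is exactly

$$n^{-\frac1\pi\arccos\frac1{2s+1}}.$$

At $s=1/2$ this is $n^{-1/3}$, against the Hölder rate $n^{-1/4}$. For countable $\Lambda$ with no remainder, it is $n^{-1/2+o(1)}$, however small the smoothness index may be. These rates are attained by a series estimator in $\log|x|$.

Second, we determine the price of not knowing $(\Lambda,S)$. One estimator attains the exponent $(1-2\theta)/2$ on every class, and no smaller constant can replace 2. Along a prescribed nested family the exponent is preserved, even in the presence of finitely many further unknown powers. In particular, a single estimator keeps Sun's exponents on all Hölder classes and attains $n^{-1/2+o(1)}$ on all of his examples.

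Third, we treat inference when $\mu_\pm$ have at most $k$ sign changes and the exponents are at least $s$, with $k$, $s$ and $S$ known. We construct an interval that has uniform asymptotic coverage and whose length has the optimal exponent for every $\Lambda$ simultaneously. For finite sums of unknown powers with no remainder, its length is $O((\log n)^2/\sqrt n)$.

Our arguments build on several known ideas. Donoho and Liu (1991) and Donoho (1994) reduce minimax estimation of a linear functional to a modulus of continuity, and Cai and Low (2005) do the same for adaptation. Efromovich and Low (1994) show that adaptation can cost a power of $n$. This theory leaves the modulus to be computed in each problem. Polyanskiy and Wu (2019) compute moduli in mixture problems by complex analysis, and the extremal role of Blaschke products is classical (Fisher and Micchelli, 1980). The closest analytic result we know is that of Brown and Grabovsky (2024), who find an arcsine exponent in the deterministic extrapolation of completely monotone functions. Zhao and Serkh (2023) study the numerical approximation of power mixtures.

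Removing a few bias terms with known or estimated exponents is also familiar (Schucany and Sommers, 1977; Feuerverger and Hall, 1999). Juditsky and Nemirovski (2009) use products of filters to recover signals of unknown structure. To our knowledge, the rates for (2) with general $\Lambda$, and the corresponding results on adaptation and inference, are new.

Section 2 introduces the estimator, and Section 3 derives the optimal rate. Section 4 treats adaptation and Section 5 treats confidence intervals. Section 6 contains the proofs. The paper is theoretical, and we make no claim about performance in small samples.

We write $\ell_n=\log n$ and take $n\ge3$. The norm of $L^2(0,1)$ is $\|\cdot\|$, and $\mathbb D$ is the open unit disc. Positive constants $C$ and $c_0$ may change from line to line. Probabilities are outer or inner probabilities where measurability is at issue.

## 2 Laguerre Series Estimation

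Let $\Lambda$ be a closed subset of $\mathbb R$ contained in $(0,\infty)$, possibly empty. Let $S\in(0,\infty]$ and $K>0$.

**Definition.** A function $g$ on $[0,1]$ is *of type* $(\Lambda,S,K)$ if

$$g(x)=c+\int_\Lambda x^\lambda\,d\mu(\lambda)+e(x),\tag{3}$$

where $c\in\mathbb R$, the signed measure $\mu$ has total variation at most $K$, and $e$ is measurable with $|e(x)|\le Kx^S$. When $S=\infty$ we require $e=0$. We call $c$ the intercept. The class $\mathcal M(\Lambda,S,K)$ consists of all $m$ such that $m(x)$ and $m(-x)$, $0\le x\le 1$, are both of this type.

The window $[-1,1]$ is a choice of units, and $m$ is unrestricted outside it.

**Assumption 1:** $m\in\mathcal M(\Lambda,S,K)$.

**Assumption 2:** $x$ has a density $f$ with $f\ge f_0>0$ on $[-1,1]$. Moreover, $\mathbb E(\varepsilon\mid x)=0$, and $\mathbb E(\varepsilon^2\mid x)\le\sigma^2$ for $|x|\le1$.

The laws of $x$ and of $\varepsilon$ given $x$ are held fixed. Every supremum over a class of functions $m$ is also taken over $\alpha\in\mathbb R$.

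Under Assumption 1, the regression functions on the two sides have intercepts $c^+=m(0)+\alpha$ and $c^-=m(0)$. We describe the construction on the right side; the left side is handled by reflection.

For $x\in(0,1]$, let $\nu(x)$ be the nearest design point in $(0,1]$, and let $Y^+(x)$ be the response observed there. Put $\phi_j(x)=L_j(\log(1/x))$, where $L_j$ is the $j$-th Laguerre polynomial. The functions $\phi_j$, $j\ge0$, form an orthonormal basis of $L^2(0,1)$. Define

$$\hat Y_j^\pm=\int_0^1Y^\pm(x)\phi_j(x)\,dx.$$

Integrating a weight against interpolated data in this way goes back to Gasser and Müller (1979).

The basis is useful because of the Laplace transform of $L_j$:

$$\int_0^1\phi_j(x)x^\lambda\,dx=(1-\zeta)\zeta^j,\qquad \zeta=\zeta(\lambda)=\frac{\lambda}{1+\lambda}.$$

The map $\zeta(\cdot)$ takes the half-plane $\operatorname{Re}\lambda>-1/2$ conformally onto $\mathbb D$ and fixes $0$. Let $P(\zeta)=\sum_jp_j\zeta^j$ have real, square-summable coefficients, and put $w_P=\sum_jp_j\phi_j$. Then

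$$\int_0^1w_P(x)x^\lambda\,dx=(1-\zeta)P(\zeta),\qquad \|w_P\|=\|P\|_2:=\Big(\sum_jp_j^2\Big)^{1/2}.\tag{4}$$

We call $P$ a *filter* if it is also bounded on $\mathbb D$ and $P(0)\ne0$. A filter defines the estimator

$$\hat\alpha_P=\frac1{P(0)}\sum_{j\ge0}p_j(\hat Y_j^+-\hat Y_j^-).\tag{5}$$

Let $A_n$ be the event that both $(0,1]$ and $[-1,0)$ contain a design point, so that $\Pr(A_n^c)\le2e^{-f_0n}$. All estimators are set to zero on $A_n^c$.

The bias of (5) is governed by the size of $P$ on the set

$$\Gamma=\Gamma(\Lambda,S)=\zeta\big(\Lambda\cup\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge S\}\big),$$

where the half-plane is empty if $S=\infty$. Write $\|P\|_\Gamma=\sup_\Gamma|P|$, with $\sup_\emptyset=0$, and $\|P\|_\infty=\sup_{\mathbb D}|P|$. Note that $\|P\|_2\le\|P\|_\infty$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every filter $P$,*

$$\big(\mathbb E(\hat\alpha_P-\alpha)^21_{A_n}\big)^{1/2}\le\frac{C}{|P(0)|}\left\{\frac{(\sigma+K)\|P\|_2}{\sqrt n}+K\big(1+\ell_n^{1/2}1\{S<\infty\}\big)\|P\|_\Gamma\right\},$$

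*where $C$ depends only on $f_0$.*

**Remarks**

1. The choice of a kernel, bandwidth and polynomial order is replaced by one extremal problem. We want $P$ to be bounded on the disc, small on $\Gamma$ and large at the origin.

2. If $\Lambda$ is finite and $S=\infty$, let $P$ be the Blaschke product with zeros $\zeta(\Lambda)$. The bound is then of order $n^{-1/2}\prod_{\lambda\in\Lambda}(1+1/\lambda)$. This is the familiar product from the Müntz approximation theorem.

3. The estimator does not use $f$, and no smoothness of $f$ is assumed.

## 3 Optimal Rate of Convergence

Let $Z$ be Brownian motion in the complex plane, started at $0$. Define

$$\theta(\Lambda,S)=\Pr\big(Z\text{ meets }\Lambda\cup\{\operatorname{Re}\lambda\ge S\}\text{ before }\{\operatorname{Re}\lambda=-\tfrac12\}\big),\qquad \gamma(\Lambda,S)=\frac{1-\theta(\Lambda,S)}2.\tag{6}$$

By conformal invariance, $\theta$ is also the probability that Brownian motion from $0$ meets $\Gamma$ before leaving $\mathbb D$. It is the harmonic measure of $\Gamma$ seen from the origin, and $\theta<1$.

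As in Sun (2005), we use the zero-one loss. We say that an estimator *attains the exponent $\beta$ on $(\Lambda,S)$* if, for all $K$ and all $\eta>0$,

$$\sup_{m\in\mathcal M(\Lambda,S,K)}\Pr\big(|\hat\alpha-\alpha|>n^{-\beta+\eta}\big)\to0.$$

The next assumption is used only for lower bounds.

**Assumption 3:** $f\le f_1<\infty$ on $[-1,1]$, and $\varepsilon$ is $N(0,\sigma^2)$ with $\sigma>0$, independent of $x$.

**Theorem 2.** *Let Assumption 2 hold, and write $\gamma=\gamma(\Lambda,S)$.*

*(a) Suppose Assumption 3 also holds. For every $K$ there is $c_0>0$ such that, for all $n$,*

$$\inf_{\hat\alpha}\ \sup_{m\in\mathcal M(\Lambda,S,K)}\Pr\big(|\hat\alpha-\alpha|\ge c_0n^{-\gamma}\big)\ge\frac14.$$

*The bound remains true if the supremum is restricted in either of the following ways:*

- *(i) to those $m$ whose measures $\mu_\pm$ are nonnegative;*
- *(ii) to $\mathcal M(\Lambda_1,S_1,K)\cup\mathcal M(\Lambda_2,S_2,K)$, where $\Lambda=\Lambda_1\cup\Lambda_2$ and $S=\min(S_1,S_2)$.*

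*(b) Let $P_n$ maximize $P(0)$ over real polynomials of degree at most $\ell_n^2$, subject to $\|P\|_\infty\le1$ and $\|P\|_\Gamma\le n^{-1/2}$. Then $\hat\alpha_{P_n}$ attains the exponent $\gamma$ on $(\Lambda,S)$.*

*(c) Let $S=\infty$ and $\Lambda=F\cup[s,\infty)$, with $s>0$ and $F$ finite. Define*

$$P_n(\zeta)=\cosh\!\left(\frac{\ell_n}\pi\arccos\frac{1+\zeta}{(2s+1)(1-\zeta)}\right)\prod_{\lambda\in F}\frac{\zeta(\lambda)-\zeta}{1-\zeta(\lambda)\zeta}.\tag{7}$$

*Then, for every $K$,*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{m\in\mathcal M(\Lambda,\infty,K)}\Pr\big(n^{\gamma}|\hat\alpha_{P_n}-\alpha|>M\big)=0.$$

In the leading cases the exponent has a closed form.

**Proposition 3.** *Adding a countable closed set to $\Lambda$ does not change $\gamma$. Moreover $\gamma(\emptyset,\infty)=1/2$ and, for $0<s\le S<\infty$,*

$$\gamma(\emptyset,S)=\frac S{2S+1},\qquad \gamma([s,\infty),\infty)=\frac1\pi\arccos\frac1{2s+1},$$

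$$\gamma([s,S],S)=\frac1\pi\arccos\left(\frac{\sin\frac{\pi}{4S+2}}{\sin\frac{\pi(2s+1)}{4S+2}}\right).\tag{8}$$

**Remarks**

1. By Taylor's theorem, a Hölder ball of order $s$ lies in $\mathcal M(F,s,K)$ for some $K$, where $F$ is the set of positive integers below $s$. The usual exponent $s/(2s+1)$ is thus the case in which the obstacle in (6) is the whole line $\operatorname{Re}\lambda=s$. A remainder of order $x^s$ may contain the oscillating terms $x^s\cos(t\log x)$, which correspond to the complex exponents $s\pm it$. Excluding them shrinks the obstacle from a half-plane to a slit.

2. On any window $[-\delta,\delta]$ with $\delta<1$, the class $\mathcal M([s,\infty),\infty,K)$ lies in a Hölder ball of order $s$ on each side, and it contains $K|x|^s$. Its exponent is strictly larger than the Hölder exponent. The values of $s$ below are those in Sun's tables.

   | $s$ | 1/2 | 3/2 | 5/2 | 7/2 |
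   |---|---|---|---|---|
   | $s/(2s+1)$ | 0.250 | 0.375 | 0.417 | 0.438 |
   | $\pi^{-1}\arccos(1/(2s+1))$ | 0.333 | 0.420 | 0.447 | 0.460 |

   As $s\to0$, the two exponents behave like $s$ and $2\sqrt s/\pi$, so their ratio is unbounded.

3. The gain does not require an exact mixture. With $s=1/2$ and an arbitrary remainder of order $x^2$, formula (8) gives $0.324$.

4. A local polynomial of fixed order $r$, with a nonnegative kernel and a deterministic bandwidth $h$, does not achieve this gain. For noninteger $s$, the residual from projecting $x^s$ on polynomials of degree $r$ has at least $r+1$ positive zeros. By Descartes' rule of signs, the fitted intercept is nonzero. The bias at $m(x)=|x|^s\operatorname{sign}(x)$ therefore has exact order $h^s$.

5. Parts (a) and (c) determine the exact order. For general $(\Lambda,S)$, we determine the exponent but leave open a factor $n^{o(1)}$.

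## 4 Rate Adaptive Estimators

We now suppose that $\Lambda$, $S$ and $K$ are unknown, and again work on one side at a time.

A *candidate for* $(\Lambda,S)$ is a function $g$ of type $(\Lambda,S,\ell_n)$, together with a representation (3). We say that $g$ *fits* if

$$\sum_{0\le j\le\ell_n^2}\left(\int_0^1\big\{Y^+(x)-g(\nu(x))\big\}\phi_j(x)\,dx\right)^2\le\frac{\ell_n^3}n.\tag{9}$$

For a set $\mathcal C$ of candidates, let $I^+(\mathcal C)$ be the closed convex hull of the intercepts of its fitting members. This interval is compact, because the term $j=0$ in (9) confines every such intercept to a bounded neighborhood of $\hat Y_0^+$.

Suppose that a family $\{\mathcal C_a\}$ is totally ordered by inclusion. The nonempty intervals $I^+(\mathcal C_a)$ are then nested, so they have a nonempty intersection. Let $\hat c^+$ be its midpoint, or zero if all the intervals are empty. Define $\hat c^-$ in the same way, and set $\hat\alpha=\hat c^+-\hat c^-$. As in Lepski's method, the estimator relies on the simplest description that the data do not reject.

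We use two such families.

*Nested scales.* Let $\mathcal A$ be a collection of pairs $(\Lambda,S)$ such that any two can be labeled so that $\Lambda\subset\Lambda'$ and $S\ge S'$. For $a=(\Lambda,S)\in\mathcal A$, let $\mathcal C_a$ contain the candidates for all $(\Lambda\cup F,S)$, where $F\subset(0,\infty)$ is finite and

$$\prod_{\lambda\in F}(2+1/\lambda)\le\ell_n.\tag{10}$$

Denote the resulting estimator by $\hat\alpha_{\mathcal A}$.

*All classes.* For $t\ge1$, let $\mathcal C_t$ contain the candidates for all $(\Lambda,S)$ that admit a real polynomial $V$ with

$$\deg V\le\ell_n^2/2,\qquad\|V\|_\infty\le1,\qquad\|V\|_{\Gamma(\Lambda,S)}\le n^{-1/2},\qquad|V(0)|\ge1/t.\tag{11}$$

Denote the resulting estimator by $\hat\alpha_U$.

**Theorem 4.** *Let Assumption 2 hold.*

*(a) For every $(\Lambda,S)\in\mathcal A$ and every finite $F\subset(0,\infty)$, the estimator $\hat\alpha_{\mathcal A}$ attains the optimal exponent $\gamma(\Lambda,S)$ on $(\Lambda\cup F,S)$.*

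*(b) For every $(\Lambda,S)$, the estimator $\hat\alpha_U$ attains the exponent $(1-2\theta(\Lambda,S))/2$ on $(\Lambda,S)$.*

*(c) Suppose Assumption 3 also holds, and let $\kappa<2$. No estimator attains the exponent $(1-\kappa\theta(\Lambda,\infty))/2$ on $(\Lambda,\infty)$ for every compact interval $\Lambda\subset(0,\infty)$.*

**Remarks**

1. Take $\mathcal A=\{(\emptyset,S):0<S\le\infty\}$. The estimator attains the exponent $s/(2s+1)$ on every Hölder class. It attains $S/(2S+1)$ whenever $m$ is a finite sum of unknown powers plus a remainder of order $S$. Each regression function in Sun's simulations has this form for every finite $S$, so the rate on them is $n^{-1/2+o(1)}$. On Hölder classes, our factor $n^{o(1)}$ is less precise than Sun's logarithmic factor.

2. Take $\mathcal A=\{([s,\infty),\infty):s>0\}$. The estimator then attains the arccosine exponent without knowledge of $s$.

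3. The two scales cannot be merged without loss. Given $s$, choose $S>s$ so that $\gamma(\emptyset,S)=\gamma([s,\infty),\infty)$. By (8), the exponent $\gamma([s,\infty),S)=\gamma([s,S],S)$ is strictly smaller. Theorem 2(a)(ii) shows that no estimator is optimal on both classes.

4. Part (b) is informative when $\theta<1/2$. It gives the rate $n^{-1/2+o(1)}$ for every countable $\Lambda$ with $S=\infty$. This includes all absolutely convergent series in powers of $|x|^{1/q}$, with $q$ unknown.

5. These estimators involve nonconvex searches. We do not address their efficient computation.

## 5 Adaptive Confidence Intervals

Honest confidence intervals cannot adapt over Hölder classes (Low, 1997; Armstrong and Kolesár, 2018). Adaptation can be restored by self-similarity conditions (Giné and Nickl, 2010; Armstrong, 2021) or by shape restrictions (Armstrong, 2015). Here we restrict the signs of the coefficients in (2).

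Say that $\mu$ has *at most $k$ sign changes* if one of the two measures $\pm\prod_{i=1}^j(\lambda-t_i)\,d\mu(\lambda)$ is nonnegative, for some $j\le k$ and real numbers $t_1,\dots,t_j$. Every measure with at most $k+1$ atoms and no other mass qualifies. So does every nonnegative measure, and hence the isoelastic model with $\beta\ge0$.

Let $\mathcal M_k(\Lambda,S,K)$ be the subclass of $\mathcal M(\Lambda,S,K)$ in which both $\mu_\pm$ can be taken to have at most $k$ sign changes. Fix $k\ge0$, $s>0$ and $S\in(0,\infty]$. Let $\mathcal C$ be the set of candidates for $([s,\infty),S)$ with at most $k$ sign changes, and define

$$CI_n=I^+(\mathcal C)-I^-(\mathcal C).$$

On $A_n^c$, put $CI_n=\{0\}$. Taking the range of a parameter over all fits that respect a restriction follows Hengartner and Stark (1995). The interval uses neither $\Lambda$ nor $K$.

**Theorem 5.** *Let Assumption 2 hold, and let $K>0$.*

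*(a) $\inf_{m\in\mathcal M_k([s,\infty),S,K)}\Pr(\alpha\in CI_n)\to1$.*

*(b) For every closed $\Lambda\subset[s,\infty)$ and every $\eta>0$,*

$$\sup_{m\in\mathcal M_k(\Lambda,S,K)}\Pr\big(\operatorname{length}(CI_n)>n^{-\gamma(\Lambda,S)+\eta}\big)\to0.$$

*(c) Let $S=\infty$ and $J\ge1$. There is $C=C(k,s,J)$ such that $\operatorname{length}(CI_n)\le C\ell_n^2n^{-1/2}$ with probability tending to one. This holds uniformly over $m\in\mathcal M_k(\Lambda,\infty,K)$ and over all $\Lambda\subset[s,\infty)$ with at most $J$ points.*

**Remarks**

1. By Theorem 2(a)(i), the exponent in (b) cannot be improved under Assumption 3, even when $\Lambda$ is known. The midpoint of $CI_n$ attains this exponent too. The sign restriction therefore removes the factor 2 of Theorem 4.

2. The interval is conservative, since its coverage tends to one. The coverage statement needs no lower bound on the bias, and the exponents may be arbitrarily close to each other.

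3. The proof uses the square of a filter, which has a known sign at every exponent. Nonnegative certificates of this kind are used in sparse recovery, for example by de Castro and Gamboa (2012).

## 6 Appendix of Proofs

We argue on the right side of the cutoff; the left side is identical.

The sets on which $\nu$ is constant are intervals, which we call cells. Each contains one design point. If there is no design point, we regard $(0,1]$ as a single cell. Let $\Delta(x)$ be the length of the cell containing $x$. On $A_n$, let $\varepsilon^+(x)$ be the error at $\nu(x)$, and put $\rho_\lambda=\|\nu(x)^\lambda-x^\lambda\|$.

**Lemma A.1.** *Let Assumption 2 hold.*

*(a) $\mathbb E\Delta(x)\le16/(f_0n)$ for all $x$, and $\Pr(\sup_x\Delta(x)>\ell_n^2/n)\to0$.*

*(b) For every $\lambda>0$, we have $\rho_\lambda^2\le\sup_x\Delta(x)$ on $A_n$, and $\mathbb E\rho_\lambda^21_{A_n}\le16/(f_0n)$.*

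*(c) For nonrandom $w\in L^2(0,1)$, $\mathbb E(\int w\varepsilon^+)^21_{A_n}\le16\sigma^2\|w\|^2/(f_0n)$.*

**Proof.** (a) If $\Delta(x)>4u$, the cell of $x$ contains $(x,x+2u)$ or $(x-2u,x)$. One half of that interval contains no design point. Hence $\Pr(\Delta(x)>4u)\le4e^{-f_0nu}$, and integration gives the first claim.

A cell longer than $\ell_n^2/n$ contains an empty interval of the regular grid with $M=\lceil4n/\ell_n^2\rceil$ intervals. This has probability at most $Me^{-f_0n/M}\to0$.

(b) The oscillation of $x^\lambda$ on a cell $I$ is $\int_I\lambda x^{\lambda-1}dx\le1$. Summing over cells,

$$\rho_\lambda^2\le\sum_I|I|\int_I\lambda x^{\lambda-1}dx=\int_0^1\Delta(x)\lambda x^{\lambda-1}dx.$$

Both claims follow.

(c) Given the design, the second moment is at most $\sigma^2\sum_I(\int_Iw)^2\le\sigma^2\int\Delta w^2$. Now apply (a). ■

**Lemma A.2.** *Let $g$ be of type $(\Lambda,S,K)$ with representation (3), and let $P$ be a filter. On $A_n$,*

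$$\int_0^1w_P(x)g(\nu(x))\,dx=cP(0)+\int(1-\zeta(\lambda))P(\zeta(\lambda))\,d\mu(\lambda)+R,$$

*where*

$$|R|\le\|P\|_2\int\rho_\lambda\,d|\mu|(\lambda)+K\Big\{\|P\|_2(\rho_S+n^{-1/2})+\ell_n^{1/2}\|P\|_{\Gamma(\emptyset,S)}\Big\}.$$

*The term in braces is omitted if $S=\infty$.*

**Proof.** Write $w=w_P$. By (4) and Fubini's theorem,

$$R=\int\!\!\int_0^1w(x)\{\nu(x)^\lambda-x^\lambda\}\,dx\,d\mu(\lambda)+\int_0^1w(x)e(\nu(x))\,dx.$$

The Cauchy–Schwarz inequality bounds the first term as claimed. The second is at most $K\|w\|\rho_S+K\int|w|x^Sdx$ in absolute value.

Substitute $x=e^{-u}$ in (4), and apply Plancherel's theorem on the line $\lambda=S+it$. Since $1-\zeta=1/(1+\lambda)$,

$$\int_0^1w^2x^{2S+1}dx=\frac1{2\pi}\int_{\mathbb R}\frac{|P(\zeta(S+it))|^2}{(1+S)^2+t^2}\,dt\le\|P\|_{\Gamma(\emptyset,S)}^2.$$

Therefore $\int_{1/n}^1|w|x^Sdx\le\ell_n^{1/2}\|P\|_{\Gamma(\emptyset,S)}$. Finally, $\int_0^{1/n}|w|x^Sdx\le n^{-1/2}\|w\|$. ■

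**Proof of Theorem 1.** Let $g$ be the regression function on the right side. Then

$$\sum_jp_j\hat Y_j^+=\int w_P\,(g\circ\nu)+\int w_P\,\varepsilon^+.$$

Apply Lemma A.2 to the first term. The integral against $\mu$ is at most $K\|P\|_\Gamma$ in absolute value, because $0<1-\zeta(\lambda)<1$ for $\lambda>0$. Lemma A.1(b) and Minkowski's inequality bound the $L^2$ norm of $R1_{A_n}$. Lemma A.1(c) bounds the noise term. Dividing by $|P(0)|$ and adding the bounds for the two sides gives the result. ■

The next lemma constructs good filters. It uses the following classical fact (Port and Stone, 1978, Chapter 6). Let

$$G(z,v)=-\log\left|\frac{z-v}{1-\bar vz}\right|$$

be the Green function of $\mathbb D$, and let $H\subset\mathbb D$ be compact. There is a finite nonnegative measure $\omega$ on $H$ such that, for all $z\in\mathbb D$, the potential $\int G(z,v)\,d\omega(v)$ equals the probability that Brownian motion from $z$ meets $H$ at a positive time before leaving $\mathbb D$.

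**Lemma A.3.** *Fix $(\Lambda,S)$ and $\eta>0$, and write $\theta=\theta(\Lambda,S)$. There are constants $C,c_0>0$ such that, for every $\delta\in(0,1)$, some real polynomial $V$ satisfies*

$$\deg V\le C\log(e/\delta),\qquad\|V\|_\infty\le1,\qquad\|V\|_\Gamma\le\delta,\qquad|V(0)|\ge c_0\delta^{\theta+\eta}.$$

**Proof.** It suffices to find $b>0$ and one real polynomial $V_0$ with

$$\|V_0\|_\infty\le1,\qquad\|V_0\|_\Gamma\le e^{-b},\qquad|V_0(0)|\ge e^{-b(\theta+\eta)}.\tag{A.1}$$

We may then take $V=V_0^N$ with $N=\lceil b^{-1}\log(1/\delta)\rceil$. Let $\xi\in(0,1/3)$ be a small number, chosen at the end.

*Large exponents.* Choose $r\in(0,1)$ with $(1+r)/2\ge e^{-\xi}$, and put

$$U(z)=\frac{(1+r)(1-z)}{2(1-rz)}.$$

Then $\|U\|_\infty\le1$, $U(0)\ge e^{-\xi}$ and $U(1)=0$. Choose $r_1>0$ such that $|U(z)|\le e^{-1}$ whenever $z\in\mathbb D$ and $|z-1|<r_1$. The remaining set $\Gamma_0=\Gamma\cap\{|z-1|\ge r_1\}$ is a compact subset of $\mathbb D\setminus\{0\}$.

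*The compact part.* We construct a finite Blaschke product $B$ and an integer $q\ge1$ such that

$$\|B\|_{\Gamma_0}\le e^{-q(1-2\xi)},\qquad|B(0)|\ge e^{-q(\theta+2\xi)}.\tag{A.2}$$

If $\Gamma_0$ is empty, take $B=1$ and $q=1$. Otherwise, let $H\subset\mathbb D\setminus\{0\}$ be a small compact neighborhood of $\Gamma_0$. By continuity of paths, the probability of meeting $H$ from $0$ decreases to that of meeting $\Gamma_0$ as $H$ shrinks. We may therefore assume that it is at most $\theta+\xi$. The corresponding measure $\omega$ satisfies

$$\int G(z,v)\,d\omega(v)=1\quad(z\in\Gamma_0),\qquad\int G(0,v)\,d\omega(v)\le\theta+\xi.$$

Put $G_M=\min(G,M)$. By Dini's theorem, there is $M$ such that $\int G_M(z,v)\,d\omega(v)\ge1-\xi$ on $\Gamma_0$. The function $G_M$ is uniformly continuous on $\Gamma_0\times H$, and $G(0,\cdot)$ is uniformly continuous on $H$.

Partition $H$ into finitely many small sets. Move the mass of each to one of its points, and round the masses to multiples of $1/q$ with $q$ large. This gives points $v_i\in H$, listed with repetition, such that

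$$\frac1q\sum_iG(z,v_i)\ge1-2\xi\quad(z\in\Gamma_0),\qquad\frac1q\sum_iG(0,v_i)\le\theta+2\xi.$$

The Blaschke product with zeros $v_i$ satisfies (A.2).

*Passage to a real polynomial.* Put $Q=BU^q$ and $Q_1(z)=Q(z)\overline{Q(\bar z)}$. The function $Q_1$ has real coefficients and is analytic in a neighborhood of the closed disc. Since $\Gamma$ is symmetric under conjugation,

$$\|Q_1\|_\infty\le1,\qquad\|Q_1\|_\Gamma\le e^{-2q(1-2\xi)},\qquad Q_1(0)\ge e^{-2q(\theta+3\xi)}.$$

Its Taylor polynomials converge uniformly on the closed disc. Take one of high degree, and divide it by its supremum norm if that exceeds one. The result $V_0$ satisfies

$$\|V_0\|_\infty\le1,\qquad\|V_0\|_\Gamma\le e^{-2q(1-3\xi)},\qquad V_0(0)\ge e^{-2q(\theta+4\xi)}.$$

This gives (A.1) with $b=2q(1-3\xi)$, once $\xi$ is so small that $\theta+4\xi\le(1-3\xi)(\theta+\eta)$. ■

**Proof of Theorem 2. Part (a).** Let $\mathcal G\subset L^2(0,1)$ be the convex set of functions of type $(\Lambda,S,K)$ with intercept zero. Put $\delta_n=\sigma/\sqrt{f_1n}$. We claim that, for every constant $c>0$,

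$$\inf_{g\in\mathcal G}\|c-g\|\ge\delta_n\quad\Longrightarrow\quad c\ge e^{-2}K^\theta\delta_n^{1-\theta}.\tag{A.3}$$

Suppose the left side holds. By the separation theorem, there is $w$ with $\|w\|=1$ and

$$c\int w\ge\delta_n+\sup_{g\in\mathcal G}\int wg.$$

Write $w=w_P$, and put $Q(z)=(1-z)P(z)$ and $b=\|Q\|_\Gamma$. Then $Q(0)=\int w$ and $\|Q\|_2\le2$. Also $b<1$, by (4) and the Cauchy–Schwarz inequality, because the real parts of the exponents are bounded away from zero.

The set $\mathcal G$ contains $\pm Kx^\lambda$ for $\lambda\in\Lambda$. Through the remainder, it also contains $K\operatorname{Re}(e^{i\varphi}x^\lambda)$ for all real $\varphi$ and all $\lambda$ with $\operatorname{Re}\lambda\ge S$. Hence (4) gives

$$cQ(0)\ge\delta_n+Kb.\tag{A.4}$$

We next bound $Q(0)$ by a two-constants argument. Fix $b'\in(b,1)$ and $r<1$. Run Brownian motion from $0$ until it meets $\Gamma$ or the circle $|z|=r$, and let $\theta_r$ be the probability that it stops on $\Gamma$.

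The function $\max(\log|Q|,\log b')$ is continuous and subharmonic. It equals $\log b'$ on $\Gamma$ and is at most $|Q|$ everywhere. The first point at which the unstopped motion meets the circle is uniformly distributed. Optional stopping therefore yields

$$\log|Q(0)|\le\theta_r\log b'+\frac1{2\pi}\int_0^{2\pi}|Q(re^{it})|\,dt\le\theta_r\log b'+2.$$

Let $r\uparrow1$ and then $b'\downarrow b$. We obtain $|Q(0)|\le e^2b^\theta$, with the convention $0^0=1$. Together with (A.4), this shows that $b^\theta>0$ and

$$ce^2b^\theta\ge\delta_n+Kb\ge\delta_n^{1-\theta}(Kb)^\theta.$$

This proves (A.3).

Now take $c=\frac12e^{-2}K^\theta\delta_n^{1-\theta}$, which is a constant multiple of $n^{-\gamma}$. By (A.3), some $g\in\mathcal G$ has $\|c-g\|<\delta_n$. Write $g=g_1-g_2$ with $g_1,g_2\in\mathcal G$.

Consider two models whose regression functions are $c+g_2$ and $g_1$ on $[0,1]$, and zero elsewhere. Their treatment effects are $c$ and $0$. The Kullback–Leibler divergence between the two samples is at most

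$$\frac{nf_1\|c-g\|^2}{2\sigma^2}\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, under one of the two models, any estimator errs by at least $c/2$ with probability at least $1/4$.

It remains to choose the decomposition. For the main statement, take $g_2=0$. For (i), use the Jordan decomposition of the measure of $g$, and assign the remainder to $g_1$. For (ii), assign the restriction of the measure to $\Lambda_1$ to $g_1$, and the negative of the rest to $g_2$. Assign the remainder, with the appropriate sign, to the function whose $S_i$ is smaller.

**Part (b).** Fix $\eta>0$. For large $n$, the polynomial of Lemma A.3 with $\delta=n^{-1/2}$ is feasible, and so is its negative. Thus $P_n(0)\ge c_0n^{-(\theta+\eta)/2}$. The bound in Theorem 1 is then $O(\ell_n^{1/2}n^{-\gamma+\eta/2})$, and Markov's inequality completes the proof.

**Part (c).** Put $N=\ell_n/\pi$ and $T(z)=\cosh(N\arccos z)$, using the principal branch of arccos. The two boundary values of $\arccos z$ on $[1,\infty)$ are $\pm i\operatorname{arccosh}z$. Since $\cosh$ is even, $T$ extends continuously across this ray, and hence analytically to the half-plane $\operatorname{Re}z>0$.

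On that half-plane, the real part of $\arccos z$ lies in $[0,\pi/2]$. Therefore $|T|\le\cosh(N\pi/2)\le\sqrt n$. On $[1,\infty)$ we have $|T(z)|=|\cos(N\operatorname{arccosh}z)|\le1$.

The argument of arccos in (7) equals $(2\lambda+1)/(2s+1)$ when $\zeta=\zeta(\lambda)$. It follows that $P_n$ is a filter with

$$\|P_n\|_2\le\sqrt n,\qquad\|P_n\|_\Gamma\le1,\qquad P_n(0)\ge\frac12\,n^{\frac1\pi\arccos\frac1{2s+1}}\prod_{\lambda\in F}\zeta(\lambda).$$

Theorem 1, Proposition 3 and Markov's inequality give the result. ■

**Proof of Proposition 3.** Planar Brownian motion almost surely avoids any given countable set that does not contain its starting point. This proves the first claim, and $\theta(\emptyset,\infty)=0$ is immediate. The real part of $Z$ reaches $S$ before $-1/2$ with probability $1/(2S+1)$, which gives $\gamma(\emptyset,S)$.

For the remaining two cases, use respectively the maps

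$$z=\frac{2\lambda+1}{2s+1}\qquad\text{and}\qquad z=\frac{\sin\big(\pi(2\lambda+1)/(4S+2)\big)}{\sin\big(\pi(2s+1)/(4S+2)\big)}.$$

Each takes the region in which the motion runs conformally onto $\{\operatorname{Re}z>0\}\setminus[1,\infty)$. The line $\operatorname{Re}\lambda=-1/2$ goes to the imaginary axis, and the rest of the boundary goes to $[1,\infty)$.

The bounded harmonic function $(2/\pi)\operatorname{Re}\arcsin z$ has boundary values $0$ and $1$ on these two sets. Its value at the image of $\lambda=0$ is therefore $\theta$. The identity $\pi/2-\arcsin z=\arccos z$ gives the formulas. ■

Let $\Omega_n$ be the event that $A_n$ occurs and that, on both sides, all cells have length at most $\ell_n^2/n$ and the true regression function satisfies (9).

**Lemma A.4.** *Let Assumption 2 hold.*

*(a) $\Pr(\Omega_n)\to1$, uniformly in $m$ and $\alpha$.*

*(b) Let $g$ and $g'$ be fitting candidates with representations $(c,\mu,e)$ and $(c',\mu',e')$, and suppose both remainders are bounded by $\ell_nx^S$. Let $P$ be a polynomial filter with $\deg P\le\ell_n^2$ and $\|P\|_\infty\le1$. On $\Omega_n$,*

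$$\left|P(0)(c'-c)+\int(1-\zeta)P(\zeta)\,d(\mu'-\mu)\right|\le8\ell_n^2\big(n^{-1/2}+\|P\|_{\Gamma(\emptyset,S)}\big),\tag{A.5}$$

*where $\zeta=\zeta(\lambda)$ in the integral.*

**Proof.** (a) At the true function, the left side of (9) is $\sum_j(\int\varepsilon^+\phi_j)^2$, which does not depend on $m$ or $\alpha$. By Lemma A.1(c), its expectation on $A_n$ is $O(\ell_n^2/n)$. Apply Markov's inequality and Lemma A.1(a).

(b) Both functions satisfy (9), and $\|P\|_2\le1$. Hence

$$\left|\int w_P\,\big((g'-g)\circ\nu\big)\right|\le2\ell_n^{3/2}n^{-1/2}.$$

Apply Lemma A.2 to $g'-g$, with $K=2\ell_n$. On $\Omega_n$ we have $\rho_\lambda\le\ell_nn^{-1/2}$ for every $\lambda>0$, so

$$|R|\le(4\ell_n^2+2\ell_n)n^{-1/2}+2\ell_n^{3/2}\|P\|_{\Gamma(\emptyset,S)}.$$

Adding the two bounds gives (A.5). ■

In the remaining upper bounds we work on $\Omega_n$, with $n$ so large that $\ell_n\ge K$. The true regression function $g$, with representation $(c,\mu,e)$, is then a fitting candidate. If $g\in\mathcal C_a$, then $\hat c^+\in I^+(\mathcal C_a)$. It therefore suffices to bound $|c'-c|$ over all fitting $g'\in\mathcal C_a$.

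**Proof of Theorem 4. Part (a).** For large $n$, the set $F$ satisfies (10), so $g\in\mathcal C_a$ with $a=(\Lambda,S)$. Let $g'\in\mathcal C_a$ fit, and let $F'$ be its additional finite set.

Take $V$ from Lemma A.3 for $(\Lambda,S)$ with $\delta=n^{-1/2}$, and put

$$P(z)=V(z)\prod_{\lambda\in F\cup F'}\frac{z-\zeta(\lambda)}{1+\zeta(\lambda)}.$$

By (10), the product has at most $2\log_2\ell_n$ factors, so $\deg P\le\ell_n^2$ for large $n$. Each factor is bounded by one on $\mathbb D$ and has modulus $1/(2+1/\lambda)$ at the origin. Thus

$$\|P\|_\infty\le1,\qquad|P(0)|\ge c_0\ell_n^{-2}n^{-(\theta+\eta)/2},\qquad\|P\|_{\Gamma(\Lambda\cup F\cup F',S)}\le n^{-1/2}.$$

The integral in (A.5) is at most $2\ell_nn^{-1/2}$ in absolute value. It follows that

$$|c'-c|\le C\ell_n^4n^{-\gamma(\Lambda,S)+\eta/2}.$$

This proves the claim.

**Part (b).** By Lemma A.3, for large $n$ the true pair $(\Lambda,S)$ admits a polynomial $V$ satisfying (11) with $t=Cn^{(\theta+\eta)/2}$. Thus $g\in\mathcal C_t$.

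Let $g'\in\mathcal C_t$ fit, with pair $(\Lambda',S')$ and polynomial $V'$. Put $P=VV'$. Then $\deg P\le\ell_n^2$, $\|P\|_\infty\le1$ and $|P(0)|\ge t^{-2}$. Moreover, $|P|\le n^{-1/2}$ on

$$\Gamma(\Lambda,S)\cup\Gamma(\Lambda',S')=\Gamma(\Lambda\cup\Lambda',\min(S,S')).$$

Applying (A.5) with $\min(S,S')$ gives

$$|c'-c|\le C\ell_n^2n^{-1/2}t^2\le C\ell_n^2n^{-1/2+\theta+\eta}.$$

Since $\eta$ is arbitrary, the claim follows.

**Part (c).** Let $\Lambda_1=[1,1+a_1]$ and $\Lambda_2=[3,3+a_2]$, with $a_1,a_2\in[0,1]$. Each $\theta(\Lambda_i,\infty)$ is continuous in $a_i$. Continuity from the right follows from continuity of paths, and continuity from the left holds because a single point is almost surely missed. The value is zero at $a_i=0$ and positive for $a_i>0$. For every small $\vartheta>0$, we can therefore arrange that both values equal $\vartheta$.

Let $u_i(z)$ be the probability that Brownian motion from $z$ meets $\Lambda_i$ before the line $\operatorname{Re}\lambda=-1/2$. The function $u_2$ is nonnegative and harmonic on the connected set $\{\operatorname{Re}z>-1/2\}\setminus[3,4]$. Harnack's inequality gives $u_2\le Cu_2(0)=C\vartheta$ on $[1,2]$, with $C$ independent of $\vartheta$. In the same way, $u_1\le C\vartheta$ on $[3,4]$.

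By the strong Markov property, the motion from $0$ meets both intervals before the line with probability at most $2C\vartheta^2$. Hence, for small $\vartheta$,

$$\theta(\Lambda_1\cup\Lambda_2,\infty)\ge2\vartheta-2C\vartheta^2>\kappa\vartheta.$$

An estimator attaining $(1-\kappa\vartheta)/2$ on both classes would contradict Theorem 2(a)(ii). ■

**Proof of Theorem 5.** On $\Omega_n$, the true regression function on each side belongs to $\mathcal C$ and fits. Thus $c^\pm\in I^\pm(\mathcal C)$, and part (a) follows from Lemma A.4(a).

For parts (b) and (c), let $g'\in\mathcal C$ fit, with $c'\ne c$. Let $t_1,\dots,t_j$ be points witnessing the sign restriction on $\mu'$. Since $\mu'$ is carried by $[s,\infty)$, any $t_i<s$ can be discarded.

The map $\zeta(\cdot)$ is increasing on $(0,\infty)$. For a suitable choice of sign, the polynomial

$$\Pi(z)=\pm\prod_i\frac{z-\zeta(t_i)}2$$

therefore makes $\Pi(\zeta(\lambda))\,d\mu'(\lambda)$ a nonnegative measure.

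If $\Pi(0)$ and $c'-c$ have opposite signs, multiply $\Pi$ by $(z-\zeta(s))/2$. This factor is negative at $0$ and nonnegative on $\zeta([s,\infty))$. We obtain a real polynomial $\Pi$ of degree at most $k+1$ such that

$$\|\Pi\|_\infty\le1,\qquad\Pi(0)(c'-c)>0,\qquad|\Pi(0)|\ge(\zeta(s)/2)^{k+1},\qquad\Pi(\zeta)\,d\mu'\ge0.$$

Let $V$ be a real polynomial with $\|V\|_\infty\le1$ and $V(0)\neq0$, and put $P=\Pi V^2$. Suppose $\deg P\le\ell_n^2$. Since $V^2\ge0$ on the real axis,

$$P(0)(c'-c)+\int(1-\zeta)P(\zeta)\,d\mu'\ge|P(0)|\,|c'-c|.$$

The true measure $\mu$ is carried by $\Lambda$, so

$$\left|\int(1-\zeta)P(\zeta)\,d\mu\right|\le\ell_n\|V\|_\Gamma^2,\qquad\Gamma=\Gamma(\Lambda,S).$$

Also $\|P\|_{\Gamma(\emptyset,S)}\le\|V\|_\Gamma^2$. Inequality (A.5) now yields

$$|c'-c|\le9\left(\frac2{\zeta(s)}\right)^{k+1}\ell_n^2\,\frac{n^{-1/2}+\|V\|_\Gamma^2}{V(0)^2}.\tag{A.6}$$

For part (b), take $V$ from Lemma A.3 with $\delta=n^{-1/4}$. Then $\deg P=O(\ell_n)$, $\|V\|_\Gamma^2\le n^{-1/2}$ and $V(0)^2\ge c_0n^{-(\theta+\eta)/2}$. The right side of (A.6) is $O(\ell_n^2n^{-\gamma(\Lambda,S)+\eta/2})$.

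For part (c), take $V(z)=\prod_{\lambda\in\Lambda}(z-\zeta(\lambda))/2$. Then $\|V\|_\Gamma=0$ and $|V(0)|\ge(\zeta(s)/2)^J$, so the right side of (A.6) is at most $C(k,s,J)\ell_n^2n^{-1/2}$.

In both cases the bound holds for every fitting $g'\in\mathcal C$, on each side. The length of $CI_n$ is at most four times this bound. ■
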